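# Prune or Overfit: The Long-Run Evolution of Expectation-Maximization with Learned Weights in Overspecified Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture models are often fitted with more components than the data contain, usually by Expectation-Maximization (EM) with learned mixing weights. For overspecified symmetric two-component Mixed Linear Regression (2MLR), Luo and Hashemi showed that an unbalanced initial guess makes population EM converge linearly. They also obtained the parametric accuracy $\sqrt{d/n}$ when the weights are frozen. We determine what happens when the weights are learned, on a single sample and for all time, in the range $1\ll d\ll n/\log^8n$.

In Theorem 5.1, EM holds the parametric accuracy for order $\min\{n^{3/2}/d,\,n^2/d^2\}$ iterations. It then either prunes the redundant component and converges to least squares, or overfits permanently to error $(d/n)^{1/4}$. We find the limiting probability of each outcome. For $d\ll\sqrt n$ it is $1/2$, however unbalanced the guess. For $d\gg\sqrt n$ there is a sharp threshold at the weight $(1+1/\sqrt2)/2\approx0.854$.

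In Theorem 6.1, the minimax rate for unknown unbalanced weights at low signal-to-noise ratio (SNR) is $\sqrt{d/n}+n^{-1/4}$. Early-stopped EM attains this rate, and the maximum likelihood estimator does not. Up to boundary cases, we also characterize when EM attains it without stopping.

## 1 Introduction

In an overspecified mixture, the mixing weights are not identifiable. Population EM therefore has a whole curve of fixed points, and it stops at a point selected by the initial guess. On a finite sample the likelihood along this curve is slightly tilted, so EM keeps moving. This slow motion decides the accuracy of the estimate that EM finally returns.

The usual comparison between sample and population updates cannot detect the motion. Its error per step is of order $\sqrt{d/n}$, while the drift can be as small as $(d/n)^2$. Our goal is to compute the drift, follow it to its end, and derive its statistical consequences.

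### 1.1 Related Work

For 2MLR with known equal weights, Balakrishnan et al. (2017) proved local convergence of EM and Kwon et al. (2019) proved global convergence. Kwon et al. (2021) obtained minimax rates, including $(d/n)^{1/4}$ in the low SNR regime $|\theta^*|\lesssim(d/n)^{1/4}$. Wu and Zhou (2021) treated the symmetric two-component Gaussian mixture (2GMM).

For overspecified 2GMM, Dwivedi et al. (2020) found the rates $\sqrt{d/n}$ and $(d/n)^{1/4}$ for fixed unequal and fixed equal weights. They also discussed unknown weights, reporting fast convergence from a sufficiently unbalanced start. Weinberger and Bresler (2022) proved adaptive optimality for known unequal weights and left joint estimation at small separation open. Xu et al. (2018) showed that learning the weights can help population EM.

The closest work is Luo and Hashemi (2026a). They analyzed population EM for overspecified 2MLR with learned weights and raised the question of its statistical error. Their finite-sample theorem keeps the weights fixed. Their other finite-sample and asymptotic results for unknown weights concern noiseless data (2025) or a fixed nonzero regression vector (2026b). Chen (1995) and Le et al. (2026) describe the global maximum likelihood estimator (MLE) of overspecified mixtures in fixed dimension. As we show, EM need not approach that estimator.

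Two general ideas come from elsewhere. Katsevich and Bandeira (2023) expand low SNR likelihoods in moments. Our nearly conserved quantity is analogous to the balancedness invariant of two-layer networks (Du et al., 2018).

### 1.2 Technical Overview

Sections 2 and 3 give the setting and two examples. Section 4 derives a dynamic equation for finite-sample EM. Section 5 solves it in the overspecified setting, and Section 6 treats low SNR. Section 7 compares 2MLR with 2GMM and lists the cases left open. Complete proofs are in the Appendices. Our contributions are:

- We reduce the $(d+1)$-dimensional EM iteration to a scalar equation with two explicit random coefficients, without sample splitting (Propositions 4.3 and 4.4).
- We find the final state of EM, its probability, and the time needed to overfit (Theorem 5.1).
- We find the minimax rate with unknown unbalanced weights, and decide whether early-stopped EM, unstopped EM and the MLE attain it (Theorem 6.1).

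## 2 Problem Setup

We observe $n$ independent copies of
$$y=\zeta\langle\theta^*,x\rangle+\varepsilon .$$
Here $x\sim\mathcal N(0,I_d)$, $\varepsilon\sim\mathcal N(0,1)$ and $\zeta\in\{\pm1\}$ are independent. The known noise variance is scaled to one. The true imbalance is $\beta^*=\mathbb E\zeta\in[0,1]$, and the SNR is $\eta=|\theta^*|$. The overspecified setting is $\theta^*=0$. Put
$$h=d/n,\qquad q=(\beta^*\eta)^2,\qquad q'=\eta^2-q,\qquad \bar r=\sqrt{q+h}.$$
Throughout, $n\to\infty$ and
$$d\to\infty,\qquad h\log^8n\to0,\qquad \eta\lesssim h^{1/4},\qquad \eta\lesssim\bar r. \tag{1}$$
The last condition holds if $\eta\lesssim\sqrt h$ or if $\beta^*$ is bounded away from zero.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb E_n$ for the sample average. For $f\in\mathbb R^n$, $\|f\|_p=(\mathbb E_n|f|^p)^{1/p}$, and products of such vectors are entrywise. "With high probability" (w.h.p.) means with probability tending to one. $\Phi$ is the standard normal distribution function. Constants never depend on $n$, $d$ or the iteration number.

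### 2.1 EM Updates

Let $\beta=\tanh\nu=\pi(1)-\pi(2)$ be the imbalance of the fitted weights, and let $\hat\Sigma=\mathbb E_nxx^\top$. Every iteration uses the same sample:
$$\theta^{t+1}=\hat\Sigma^{-1}\mathbb E_n\big[\tanh(y\langle x,\theta^t\rangle+\nu^t)\,yx\big],\qquad \beta^{t+1}=\mathbb E_n\tanh(y\langle x,\theta^t\rangle+\nu^t).$$
The least squares estimator is $\theta_{\rm LS}=\hat\Sigma^{-1}\mathbb E_n[yx]$.

We fix $|\theta^0|\ge0$ and $\beta^0\in(0,1)$; negative $\beta^0$ follows by exchanging the labels. The direction of $\theta^0$ is arbitrary and may depend on the data. We use one earlier result on population EM.

**Fact 2.1** (Luo and Hashemi, 2026a, Identity 4.1, Theorem 5.1 and Proposition 5.4). *For $\theta^*=0$, population EM updates $(|\theta|,\beta)$ by a continuous map that does not depend on $d$. Along its orbit, $|\theta|\to0$ and $\beta\to\bar\beta\in(0,\beta^0]$.*

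The initial guess enters our limit laws only through $\bar\beta$, or equivalently through $\bar s=\bar\beta^{-2}-1$. If $\theta^0=0$, then $\bar\beta=\beta^0$.

### 2.2 Auxiliary Quantities

Let $z_i=y_i\hat\Sigma^{-1/2}x_i$ be the rows of a matrix $Z$. Put $\vartheta=\hat\Sigma^{1/2}\theta$, $u=Z\vartheta$ and $G(u)=\tanh(u+\nu)$. Since $\|\hat\Sigma-I\|=O_P(\sqrt h)$, the norms of $\theta$ and $\vartheta$ are asymptotically equal. One EM step becomes
$$\vartheta^+=\mathbb E_n[zG(u)],\qquad\beta^+=\mathbb E_nG(u).$$
It never decreases the normalized log-likelihood ratio
$$\ell(\vartheta,\beta)=-\tfrac12|\vartheta|^2+\mathbb E_n\log(\cosh u+\beta\sinh u).$$
An MLE maximizes $\ell$ over $\mathbb R^d\times[-1,1]$. Define the statistics
$$m=\mathbb E_nz,\qquad r=|m|,\qquad W=\mathbb E_nzz^\top-I,\qquad \mu_k=\mathbb E_n\langle z,m\rangle^k,$$
$$A=\tfrac12m^\top Wm-\tfrac13\mu_3+\tfrac16\mu_4,\qquad B=\tfrac12|Wm|^2-\tfrac1{12}\mu_4 .$$
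For $\beta\in(0,1)$, define
$$\tau=1-\beta^2,\quad s=\tau/\beta^2,\quad a=r/\beta,\quad \omega=r/\beta^2,\quad \Theta(\beta)=(m+sWm)/\beta .$$
Thus $s=0$ corresponds to a single component and $s=\infty$ to balanced weights. We often use $a^2=r\omega=\beta^2\omega^2$ and $\omega=r(1+s)$. Finally, set
$$\kappa_n=d/\sqrt n,\qquad T_n=\min\{n^{3/2}/d,\ n^2/d^2\},\qquad\rho_n=\sqrt{d/n}+n^{-1/4}.$$

## 3 Motivating Examples

**Choosing the initial weights.** Take $\theta^*=\theta^0=0$ and $d=n^{2/3}$. Population EM stays at the true regression vector from both $\pi^0=(0.9,0.1)$ and $\pi^0=(0.8,0.2)$. With frozen weights, both guesses give error of order $n^{-1/6}$. Theorem 5.1 shows that with learned weights the first guess keeps this order forever, while the second ends at order $n^{-1/12}$.

**Regression with flipped signs.** Suppose that an unknown fraction of the responses, at most $20\%$, is recorded with the wrong sign, so that $\beta^*\ge0.6$. Let $d\gg\sqrt n$, and start EM at $\theta^0=0$ and $\pi^0=(0.9,0.1)$. By Theorem 6.1, running EM indefinitely is minimax optimal at low SNR, whereas maximizing the likelihood is not.

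## 4 Finite-Sample EM Updates

This section reduces EM to one dimension. We begin with a combination of the two updates in which the leading terms cancel.

**Identity 4.1 (Balance Identity).** *Let $g(u)=\tanh u/(1+\beta\tanh u)$ and $\psi(u)=uG(u)-\beta g(u)-u^2$. For every sample,*
$$\langle\vartheta,\vartheta^+-\vartheta\rangle-\frac{\beta(\beta^+-\beta)}{\tau}=\vartheta^\top W\vartheta+\mathbb E_n\psi(u).$$

**Remark.** The left side is half the first-order change of $Q=|\vartheta|^2+\log\tau$. We therefore track
$$S=e^Q/(1-e^Q),$$
which is a corrected version of $s=\tau/(1-\tau)$.

**Fact 4.2 (Regular Samples).** *Under (1), $r=(1+o_P(1))\bar r$. There is a constant $C_0$ such that w.h.p. the following hold.*

- *(R1) $\|W\|\le C_0r$.*
- *(R2) Every $v\in\mathbb R^d$ has an index set $I$ of size at most $C_0r^2n$ with $\|1_{I^c}Zv\|_4\le C_0|v|$ and $\|1_IZv\|_2^2\le C_0r|v|^2$.*
- *(R3) $\|Zm\|_6\le C_0r$, $\ \|Zm\|_\infty\le\sqrt r$, and $|\mathbb E_n[z\langle z,m\rangle^2]|\le C_0r^3$.*

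**Remark.** We call such a sample *regular*. When $d\gg\sqrt n$, the empirical fourth moment of $\langle z,v\rangle$ is not bounded uniformly over unit vectors $v$. Condition (R2) isolates the few observations responsible.

**Proposition 4.3 (Slow Dynamic Equation).** *For a regular sample, define the tube*
$$\mathcal T_K=\{(\vartheta,\beta):0<\beta<1,\ |\vartheta-\Theta(\beta)|\le K\tau a\omega^2\}.$$
*For every sufficiently large $K$ there is $\omega_0>0$ with the following property. If $(\vartheta,\beta)\in\mathcal T_K$ and $\omega\le\omega_0$, then $(\vartheta^+,\beta^+)\in\mathcal T_K$, and*
$$\vartheta=m/\beta+O(\tau a\omega),\qquad S=s(1+O(\omega^2)),\qquad S^+=S(1+O(r\omega^2)), \tag{2}$$
$$S^+-S=4S(1+S)^2\big[A+2BS+O(r^3\omega^2)\big], \tag{3}$$
$$\ell(\vartheta,\beta)=\tfrac12r^2+As+Bs^2+O(r^2\omega^3). \tag{4}$$
*All constants depend only on $C_0$ and $K$.*

**Remark.** This statement is deterministic. It is uniform as $\beta\uparrow1$, which lets us follow pruning for infinitely many steps. It also holds down to $\beta\asymp\sqrt r$, which is the scale of overfitting.

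**Proposition 4.4 (Drift Coefficients).** *Under (1), there are random variables $\Gamma_n\Rightarrow\mathcal N(0,1)$ such that*
$$A=\tfrac12\big[(3q+h)q'-h\bar r^2\big]+\bar r^2\sqrt{\tfrac3{2n}}\,\Gamma_n+O_P(\bar r^5),$$
$$B=\tfrac14\bar r^2(h-3q)+O_P(\bar r^3n^{-1/2}+\bar r^5).$$

The results of this section are proved in Appendix B.

## 5 Long-Run Analysis in the Overspecified Setting

Here $\theta^*=0$, so the error of an estimate is its norm. In particular, $|\theta_{\rm LS}|=(1+o_P(1))\sqrt{d/n}$.

**Main Theorem 5.1 (Prune or Overfit).** *Let $\theta^*=0$ and $\kappa_n\to\kappa\in[0,\infty]$. Exclude the case in which both $\kappa=\infty$ and $\bar\beta=1/\sqrt2$.*

*(plateau) There is $t_1=O(\log(n/d))$ such that, for every sequence $t_n=o(T_n)$,*
$$\max_{t_1\le t\le t_n}|\theta^t-\theta_{\rm LS}/\bar\beta|=o_P(\sqrt{d/n}).$$

*In the long run, w.h.p. exactly one of the following occurs.*

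*(pruning) $\beta^t\to1$ and $\theta^t\to\theta_{\rm LS}$ as $t\to\infty$.*

*(overfitting) There is a time $t_2$, of order $T_n$ in probability, such that for all $t\ge t_2$,*
$$c\,(d/n)^{1/4}\le|\theta^t|\le C(d/n)^{1/4},\qquad|\beta^t|\le C(d/n)^{1/4}. \tag{5}$$

*The probability of pruning satisfies*
$$\mathbb P(\text{pruning})\longrightarrow\Phi\Big(\frac{\kappa\,(2-\bar\beta^{-2})}{\sqrt6}\Big).$$
*Moreover, w.h.p. every MLE satisfies the bounds (5).*

**Remark.** If $d\ll\sqrt n$, every fixed unbalanced guess overfits with limiting probability $1/2$. If $d\gg\sqrt n$, EM prunes when $\bar\beta>1/\sqrt2$ and overfits when $\bar\beta<1/\sqrt2$. In the latter case the proof gives
$$t_2=(1+o_P(1))\,\frac{n^2}{d^2}\int_{\bar s}^\infty\frac{ds}{2s(1+s)^2(s-1)} .$$
When EM prunes, its limit is more accurate than the MLE by a factor of order $(n/d)^{1/4}$.

**Intuitive Explanation of Theorem 5.1.** Each response influences its own fitted value with leverage about $h$. This gives $m^\top Wm$ a bias of $2h^2$ and gives $\mu_3\approx9h^2$. Also $|Wm|^2\approx2h^2$ and $\mu_4\approx9h^2$. By (4), the likelihood along the tube is approximately
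$$\tfrac12r^2+\tfrac14h^2\big[s^2-2s(1-\sqrt6\,\Gamma_n/\kappa_n)\big].$$
This function is convex in $s$, so EM climbs toward one of the two ends. The minimum lies near $s=1$ when $\kappa_n$ is large, and noise determines its position when $\kappa_n$ is small.

**Proof Sketch of Theorem 5.1.** Fact 5.2 brings EM into the tube with $S\approx\bar s$. If $A+2B\bar s<0$, equation (3) sends $S$ to zero. Otherwise $S$ grows to order $1/r$, where (4) exceeds $r^2/2$ by a constant multiple of $r^2$. Proposition 5.3 and monotonicity of the likelihood then give (5) forever. Appendix C has the details.

**Fact 5.2 (Initialization).** *Under (1), there are a constant $K$ and a time $t_1=O(\log(n/d))$ such that w.h.p. $(\vartheta^{t_1},\beta^{t_1})\in\mathcal T_K$. Moreover, $\beta^{t_1}\to\bar\beta$ in probability.*

**Proposition 5.3 (Likelihood Barrier).** *Fix $c_1>0$, and take a regular sample with $r$ sufficiently small. If $|\vartheta|\le2$, $|\beta|\le1$ and $\ell(\vartheta,\beta)\ge(\frac12+c_1)r^2$, then $|\vartheta|\asymp\sqrt r$ and $|\beta|\lesssim\sqrt r$.*

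## 6 Minimax Analysis in the Low SNR Regime

Accuracy at the single point $\theta^*=0$ does not establish optimality. Fix $b\in(0,1)$ and consider the class
$$\Omega_n(b)=\{(\theta^*,\beta^*):|\theta^*|\le(d/n)^{1/4},\ b\le\beta^*\le1\}.$$
We use the loss $\operatorname{dist}(\theta,\theta^*)=\min\{|\theta-\theta^*|,|\theta+\theta^*|\}$.

**Main Theorem 6.1 (Optimality and Stopping).** *For all sufficiently large $n$, the following hold.*

*(lower bound) Every estimator has loss at least $c\rho_n$, with probability at least $1/4$, at some point of $\Omega_n(b)$.*

*(early stopping) For each $\delta_0>0$ there are $c,C>0$, depending only on $\delta_0$, $b$ and the initial guess, such that $t_{\rm stop}=\lceil c\rho_n^{-4}\rceil$ satisfies*
$$\sup_{\Omega_n(b)}\mathbb P\big(|\theta^{t_{\rm stop}}-\theta^*|>C\rho_n\big)\le\delta_0 .$$

*(maximum likelihood) At $\theta^*=0$, w.h.p. the loss of the MLE is of order $\rho_n\min\{d,n/d\}^{1/4}$.*

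*(no stopping) Suppose that*
$$d\gg\sqrt n,\qquad\bar\beta>1/\sqrt2,\qquad b>1/\sqrt3 .$$
*Then $\limsup_t|\theta^t-\theta^*|=O_P(\rho_n)$ uniformly over $\Omega_n(b)$. Conversely, suppose that $d=O(\sqrt n)$, or $\bar\beta<1/\sqrt2$, or $b<1/\sqrt3$. Then at some point of $\Omega_n(b)$, with probability bounded away from zero, $\liminf_t\operatorname{dist}(\theta^t,\theta^*)\ge c(d/n)^{1/4}$.*

**Remark.** The stopping time has order $\min\{n,n^2/d^2\}$ and uses neither $\eta$ nor $\beta^*$. The MLE here is the unconstrained maximizer that EM is designed to compute.

**Intuitive Explanation of Theorem 6.1.** Least squares estimates $\beta^*\theta^*$ at rate $\sqrt{d/n}$. Only one scalar remains to be learned, and it costs $n^{-1/4}$. A signal above $\rho_n$ moves the weights toward their true value on the time scale $\eta^{-4}$. Noise needs time at least of order $\rho_n^{-4}$ to move them. Stopping at that time allows the first motion and limits the second.

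**Proof Sketch of Theorem 6.1.** Let $s^*=(\beta^*)^{-2}-1$. The bracket in (3) equals $-\frac32q^2(S-s^*)$ plus a controlled error, and solving this recursion gives the early stopping bound. The conditions for unstopped EM come from the sign of the function $f$ below. Appendix D has the details.

**Proposition 6.2 (Weak Signals).** *Suppose that $q/h\to\lambda<\infty$, $q'/h\to\lambda'<\infty$ and $\kappa_n\to\kappa\in[0,\infty]$. Put*
$$f(s)=(1-3\lambda)s-1+\lambda'\,\frac{1+3\lambda}{1+\lambda}.$$

*(a) Let $\lambda<1/3$, and exclude the case in which both $\kappa=\infty$ and $f(\bar s)=0$. Then the conclusions of Theorem 5.1 hold, with limiting pruning probability $\Phi(-\kappa f(\bar s)/\sqrt6)$.*

*(b) If $\lambda>1/3$, then $\sup_{t\ge t_1}|\theta^t-\theta^*|=O_P(\rho_n)$.*

**Remark.** In this regime, overfitting disappears once $(\beta^*\eta)^2$ exceeds $d/(3n)$ by a fixed factor larger than one.

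## 7 Discussions on Extensions

### 7.1 Long-Run Behavior: 2MLR vs 2GMM

The two models have the same convergence orders at the population level. Their long-run behavior on a sample is different.

**Proposition 7.1 (Overspecified 2GMM).** *Fit $\frac{1+\beta}2\mathcal N(\theta,I)+\frac{1-\beta}2\mathcal N(-\theta,I)$ by EM to $n$ samples from $\mathcal N(0,I_d)$. Start from $\theta^0=0$ and $\beta^0=\bar\beta\in(0,1)$, with $d$ as in (1). Then Theorem 5.1 holds with the sample mean in place of $\theta_{\rm LS}$, with no excluded case, and with limiting pruning probability $\Phi(-\kappa\bar s/\sqrt2)$.*

Thus for $d\gg\sqrt n$, every fixed unbalanced initial weight overfits in 2GMM. In 2MLR, every initial weight above $0.854$ prunes from the same $\theta^0$.

### 7.2 Cases Not Covered

We do not treat bounded $d$, $d$ proportional to $n$, an exactly balanced guess, or the boundary values of the thresholds. Theorem 6.1 is restricted to low SNR. Our proofs use the symmetric two-component structure, and we make no claim about general mixtures.

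## 8 Conclusions

With learned weights, an unbalanced initial guess gives overspecified EM the parametric accuracy for a long time. Whether the accuracy lasts is decided by the sign of one explicit statistic. Its distribution changes at $d\asymp\sqrt n$, and in higher dimension it yields the threshold $\bar\beta=1/\sqrt2$. The same dynamic equation shows that early-stopped EM is minimax optimal at low SNR, where the MLE is suboptimal.

## References

- S. Balakrishnan, M. J. Wainwright, B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.*
- J. Chen (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.*
- S. S. Du, W. Hu, J. D. Lee (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS.*
- R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, B. Yu (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.*
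- A. Katsevich, A. S. Bandeira (2023). Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Comm. Pure Appl. Math.*
- J. Kwon, N. Ho, C. Caramanis (2021). On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. *AISTATS.*
- J. Kwon, W. Qian, C. Caramanis, Y. Chen, D. Davis (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT.*
- D. Le, T. Pham, A. Rinaldo, N. Ho (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.
- Z. Luo, A. Hashemi (2025). Structural properties, cycloid trajectories and non-asymptotic guarantees of EM algorithm for mixed linear regression. arXiv:2511.04937.
- Z. Luo, A. Hashemi (2026a). Characterizing evolution in expectation-maximization estimates for overspecified mixed linear regression. *TMLR.* arXiv:2508.10154.
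- Z. Luo, A. Hashemi (2026b). Connecting score matching, maximum likelihood, and expectation-maximization in mixed linear regression. arXiv:2609.05688.
- N. Weinberger, G. Bresler (2022). The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. *JMLR.*
- Y. Wu, H. H. Zhou (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*
- J. Xu, D. Hsu, A. Maleki (2018). Benefits of over-parameterization with EM. *NeurIPS.*

# Appendices

Appendix A collects deterministic lemmas. Appendices B, C, D and E prove the results of Sections 4, 5, 6 and 7, except that Proposition 6.2(a) is proved together with Theorem 5.1.

## A Lemmas in Proofs for Results of Finite-Sample EM Updates

Let the sample be regular, $0<\beta<1$ and $\omega\le1$. Constants in this appendix depend only on $C_0$. Write
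$$\delta=\vartheta-m/\beta,\qquad\xi=\vartheta-\Theta(\beta),\qquad u_0=Zm/\beta,\qquad\Lambda=r+\beta|\delta|+|\delta|^2 .$$
By (R1) and (R3),
$$\|Zv\|_2\lesssim|v|,\quad\|u_0\|_\infty\le1,\quad\|u_0\|_6\lesssim a,\quad|\beta\,\mathbb E_n[zu_0^2]|\lesssim a^3,\quad|\delta-\xi|\lesssim\tau a\omega. \tag{6}$$

**Lemma A.1 (Scalar Expansions).** *Let $R(u)=G(u)-\beta-\tau u$ and $\chi(u)=\int_0^uR$. Uniformly for $|u|\le1$,*
$$R=-\tau\beta u^2+O(\tau|u|^3),\qquad\chi=-\tfrac{\tau\beta}3u^3+\tfrac{\tau(3\beta^2-1)}{12}u^4+O(|u|^5),$$
$$\psi'=-2\beta u^2+O(|u|^3),\qquad\psi=-\tfrac{2\beta}3u^3+\tfrac{2\beta^2-1}3u^4+O(|u|^5).$$
*For all real $u$, both $|R'(u)|$ and $\tau|\psi''(u)|$ are $O(\min\{\beta|u|+u^2,1\})$.*

*Proof.* The addition formula for $\tanh$ gives $G=\beta+\tau g$. The function $g$ is smooth in $(u,\beta)$ on $[-1,1]\times[0,1]$, with
$$g(u)=u-\beta u^2+(\beta^2-\tfrac13)u^3+(\tfrac{2\beta}3-\beta^3)u^4+O(|u|^5).$$
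Substitution gives the four expansions, and also the bound on $\psi''$ for $|u|\le1$.

The bound on $R'$ follows from $R'=\beta^2-G^2$ and $|G-\beta|\le|u|$. Finally, $\psi''=2G'+uG''-\beta G''/\tau-2$ and $|uG''|\lesssim1+\nu\lesssim1/\tau$. This gives the bound on $\psi''$ for $|u|\ge1$. ∎

**Lemma A.2 (Remainder Bound).** *Let $U=|u_0|+|Z\delta|$ and $F=\min\{\beta U+U^2,1\}$, entrywise. Then $\|F\|_2\lesssim\Lambda$, and $\mathbb E_n[F|Zv||Zv'|]\lesssim\Lambda|v||v'|$ for all $v,v'$.*

*Proof.* Use (R2) for $\delta$, and bound $F$ by one on the exceptional set. This gives
$$\|F\|_2\lesssim\beta(a+|\delta|)+(a+|\delta|)^2+r\lesssim\Lambda .$$
Now let $I$ be the exceptional set for $v$. Then
$$\mathbb E_n[F(Zv)^2]\le\|F\|_2\|1_{I^c}Zv\|_4^2+\|1_IZv\|_2^2\lesssim\Lambda|v|^2 .$$
Cauchy–Schwarz completes the proof. ∎

**Lemma A.3 (One Step).** *For every $\vartheta$,*
$$|\vartheta^+-\Theta(\beta)-\tau\xi|+|\beta^+-\beta|\lesssim\tau a^3+\Lambda|\delta| .$$

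*Proof.* By the definition of $R$,
$$\vartheta^+=\beta m+\tau(I+W)\vartheta+\mathbb E_n[zR(u)],\qquad\beta^+-\beta=\tau\langle m,\vartheta\rangle+\mathbb E_nR(u).$$
Lemma A.1 gives $|R(u)-R(u_0)|\lesssim F|Z\delta|$. By Lemma A.2, replacing $u$ with $u_0$ in either formula costs $O(\Lambda|\delta|)$. By (6) and (R1),
$$|\mathbb E_n[zR(u_0)]|\lesssim\tau a^3,\qquad\mathbb E_nR(u_0)=-\tau r^2/\beta+O(\tau a^3).$$
Since $\tau\langle m,\vartheta\rangle=\tau r^2/\beta+O(r|\delta|)$, the bound for $\beta^+$ follows.

For $\vartheta^+$, the relation $\tau(1+s)=s$ gives
$$\beta m+\tau(I+W)\Theta=\Theta+\tau sW^2m/\beta=\Theta+O(\tau a^3).$$
The remaining term is $\tau\xi+\tau W\xi$, and $|W\xi|\lesssim r|\delta|+\tau a^3$ by (6). ∎

## B Proofs for Results of Finite-Sample EM Updates

### B.1 Proof for the Balance Identity

We have $\langle\vartheta,\vartheta^+\rangle=\mathbb E_n[uG(u)]$, $\ \beta^+-\beta=\tau\mathbb E_ng(u)$, and $|\vartheta|^2=\mathbb E_nu^2-\vartheta^\top W\vartheta$. Combining the three equalities proves Identity 4.1. ∎

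### B.2 Proof for the Slow Dynamic Equation

**Step 1: invariance of the tube.** Take $\omega_0\le1/K$. On the tube, (6) gives $|\delta|\lesssim\tau a\omega$. Hence $\Lambda\lesssim r$ and $\Lambda|\delta|\lesssim\tau a^3$, with constants independent of $K$.

Lemma A.3 gives $|\beta^+-\beta|\lesssim\tau a^3=\tau\beta^3\omega^3$. Therefore $\beta$, $\tau$ and the radius $K\tau a\omega^2=K\tau r^3\beta^{-5}$ each change by a factor $1+O(\beta^2\omega^3)$. Since $|\Theta'(\beta)|\lesssim\omega$, the lemma also gives
$$|\vartheta^+-\Theta(\beta^+)|\le\tau|\xi|+C_1\tau a^3\le K\tau a\omega^2\big(1-\beta^2+C_1\beta^2/K\big).$$
For $K\ge2C_1$ and small $\omega_0$, this is at most the new radius. From now on constants may depend on $K$.

**Step 2: expansions on the tube.** Substituting $\delta=sWm/\beta+\xi$ and using (R1) gives
$$\vartheta^\top W\vartheta=\beta^{-2}\big(m^\top Wm+2s|Wm|^2\big)+O(r^2\omega^3),\qquad\beta^2|\delta|^2=s^2|Wm|^2+O(r^2\omega^3). \tag{7}$$
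Let $\varphi$ be either $\psi$ or $\chi$. Lemma A.1 and (6) give $|\mathbb E_n[z\varphi'(u_0)]|\lesssim a^3$. By Taylor's theorem and Lemma A.2,
$$|\mathbb E_n\varphi(u)-\mathbb E_n\varphi(u_0)|\lesssim a^3|\delta|+\tau^{-1}r|\delta|^2\lesssim a^4\omega=r^2\omega^3 .$$
Also $\mathbb E_n|u_0|^5\lesssim a^5\le a^4\omega$. Consequently,
$$\begin{aligned}\mathbb E_n\psi(u)&=\beta^{-2}\big(-\tfrac23\mu_3+\tfrac{1-s}3\mu_4\big)+O(r^2\omega^3),\\ \mathbb E_n\chi(u)&=-\tfrac s3\mu_3+\tfrac{s(2-s)}{12}\mu_4+O(r^2\omega^3).\end{aligned} \tag{8}$$

**Step 3: the drift.** Lemma A.3 gives $\vartheta^+-\vartheta=-\beta^2\xi+O(\tau a^3)=O(a^3)$ and $(\beta^+-\beta)/\tau=O(a^3)$. Hence Identity 4.1, (7) and (8) yield
$$Q^+-Q=2\big(\vartheta^\top W\vartheta+\mathbb E_n\psi(u)\big)+O(a^6)=4(1+s)\big[A+2Bs+O(r^3\omega^2)\big].$$
We have $e^Q=\tau(1+O(a^2))$ and $1-e^Q=\beta^2(1+O(\omega^2))$. Thus $S=s(1+O(\omega^2))$. The same holds at the next iterate, so $1+S^+=(1+S)(1+O(\omega^2))$.

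Regularity gives $|A|+|B|s\lesssim r^3$, and so $|Q^+-Q|\lesssim r^2\omega$. The exact formula
$$S^+-S=S(1+S^+)(e^{Q^+-Q}-1)$$
now gives (3), since every relative error $O(\omega^2)$ contributes $O(r^3\omega^2)$ to the bracket. The last part of (2) follows from $(1+S)^2r^3\asymp r\omega^2$.

**Step 4: the likelihood.** Since $\log(\cosh u+\beta\sinh u)=\beta u+\tau u^2/2+\chi(u)$,
$$\ell=\tfrac12r^2-\tfrac12\beta^2|\delta|^2+\tfrac\tau2\vartheta^\top W\vartheta+\mathbb E_n\chi(u).$$
Inserting (7) and (8) gives (4). ∎

### B.3 Proof for Regular Samples and Drift Coefficients

We prove Fact 4.2 and Proposition 4.4 together. Put $e_n=n^{-1/2}+\bar r^2$. Since $d\to\infty$ and $\bar r\to0$, we have $e_n=o(\bar r)$.

Rotate so that $\theta^*$ lies on the first axis. In this subsection, $x\in\mathbb R^n$ denotes the first column of the design matrix $X$. Then $y=\eta\zeta x+\varepsilon$ is independent of the other columns. We give $\mathbb R^n$ the inner product $\mathbb E_n[ff']$.

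Let $H$ be the orthogonal projection onto the column space of $X$, and let $\hat y=Hy$. The isometry $v\mapsto X\hat\Sigma^{-1/2}v$ sends
$$m\mapsto\hat y,\qquad Wm\mapsto H[(y^2-1)\hat y],\qquad\mathbb E_n[z\langle z,m\rangle^2]\mapsto H[y^3\hat y^2].$$
Also $Zm=y\hat y$.

**Step 1: the fitted values.** Write $y=c_0x+y'$ with $y'\perp x$. Then $c_0=\sqrt q+O_P(n^{-1/2})$ and $\|y'\|_2=1+O_P(e_n)$.

Given $(x,y)$, the part of the column space orthogonal to $x$ is a uniformly random $(d-1)$-dimensional subspace of $x^\perp$. Therefore
$$Hy'=\sqrt P\,\|y'\|_2\,w,\qquad w=\sqrt P\,y'/\|y'\|_2+\sqrt{1-P}\,\gamma' .$$
Here $P\sim{\rm Beta}(\frac{d-1}2,\frac{n-d}2)$, and $\gamma'$ is independently uniform on the unit sphere of $\{x,y\}^\perp$. Realize $\gamma'$ as the normalized residual of an independent standard Gaussian vector $\gamma\in\mathbb R^n$.

Since $P=h+O_P(\sqrt{h/n})$, we obtain
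$$\hat y=c_1x+c_2\gamma+c_3y,\qquad c_1=\sqrt q+O_P(e_n),\quad c_2=\sqrt h+O_P(e_n),\quad c_3=h+O_P(\bar rn^{-1/2}). \tag{9}$$
W.h.p. the coefficients of $x,\gamma,y$ in $w$ are bounded by $2,2,2\sqrt h$, respectively.

The empirical mean of each fixed monomial in $(x,\gamma,y)$ is within $O_P(n^{-1/2})$ of its expectation. Thus (9) gives $r=(1+o_P(1))\bar r$ and, w.h.p.,
$$\|y\hat y\|_6\lesssim\bar r,\qquad\|y\hat y\|_\infty\lesssim\bar r\log n=o(\sqrt{\bar r}).$$
The last step uses (1). These are the first two parts of (R3).

**Step 2: the scalar statistics.** The expectations of $y^2-1$ multiplied by $x^2,\ \gamma^2,\ xy,\ y^2$ are, respectively,
$$3\eta^2,\qquad\eta^2,\qquad\sqrt q\,(2+3\eta^2),\qquad2+O(\eta^2).$$
Those with $x\gamma$ and $\gamma y$ vanish. Expanding $m^\top Wm=\mathbb E_n[(y^2-1)\hat y^2]$ by (9) gives
$$\begin{aligned}m^\top Wm={}&\eta^2(3q+h)+4hq+2h^2+(\mathbb E_n-\mathbb E)\big[(y^2-1)(\sqrt q\,x+\sqrt h\,\gamma)^2\big]\\&+o_P(\bar r^2n^{-1/2})+O_P(\bar r^3e_n).\end{aligned}$$
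After division by $\bar r^2$, the summands of the centered term have bounded fourth moments, and their variance tends to $2\cdot3=6$. By Lyapunov's theorem, that term is $\bar r^2\sqrt{6/n}$ times an asymptotically standard normal variable.

Next let $p=c_1x+c_2\gamma$, treating the coefficients as fixed. Then
$$\mathbb E[y^3p^3]=9\sqrt q\,c_1(c_1^2+c_2^2)+O(\bar r^6),$$
$$3c_3\mathbb E[y^4p^2]=9c_3(c_1^2+c_2^2)+O(\bar r^6),\qquad\mathbb E[y^4p^4]=9(c_1^2+c_2^2)^2+O(\bar r^6).$$
The other terms in the expansions of $y^3\hat y^3$ and $y^4\hat y^4$ have coefficients $O(\bar r^5)$. Hence
$$\mu_3=9\bar r^4+O_P(\bar r^3e_n),\qquad\mu_4=9\bar r^4+O_P(\bar r^3e_n).$$
Substitute these into $A$, use $\eta^2=q+q'$, and absorb all terms $o_P(\bar r^2n^{-1/2})$ into $\Gamma_n$. This gives the formula for $A$.

**Step 3: the projected statistics.** Condition on $(x,y,\gamma,P)$. By rotation invariance, the part of the column space orthogonal to $x$ and $w$ is a uniform $(d-2)$-dimensional subspace of $\{x,y,\gamma\}^\perp$. Let $f$ be determined by the conditioning, and let $f^\perp$ be its component in $\{x,y,\gamma\}^\perp$. Then
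$$\|Hf\|_2^2=\frac{(\mathbb E_nfx)^2}{\|x\|_2^2}+(\mathbb E_nfw)^2+P_f\|f^\perp\|_2^2,$$
where $P_f\sim{\rm Beta}(\frac{d-2}2,\frac{n-d-1}2)$ equals $h+O_P(\sqrt{h/n})$.

For $f=(y^2-1)\hat y$, the moments in Step 2 show that $\mathbb E_nfx$ and $\mathbb E_nf\gamma$ are $O_P(\bar re_n)$, and that $\mathbb E_nfy=O_P(\bar r^2)$. Thus $\mathbb E_nfw=O_P(\bar re_n)$ and $\|f^\perp\|_2^2=2\bar r^2+O_P(\bar re_n)$. It follows that
$$|Wm|^2=2h\bar r^2+O_P(\bar r^3e_n),$$
which gives the formula for $B$.

For $f=y^3\hat y^2$, note that $y^3$ times any monomial in $(x,\gamma)$ has mean $O(\eta)$. So w.h.p. $\|f\|_2\lesssim\bar r^2$ and $|\mathbb E_nfx|+|\mathbb E_nf\gamma|\lesssim\bar r^3$. Hence $|\mathbb E_nfw|\lesssim\bar r^3$ and $\|Hf\|_2\lesssim\bar r^3$. This completes (R3).

**Step 4: condition (R1).** We have $W=\hat\Sigma^{-1/2}W_0\hat\Sigma^{-1/2}$, where $W_0=n^{-1}X^\top\operatorname{diag}(y^2-1)X$. Condition on $(x,y)$. W.h.p. $\|y^2-1\|_2\lesssim1$ and $\|y^2-1\|_\infty\lesssim\log n$.

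Both $\mathbb E_n(y^2-1)$ and the first diagonal entry of $W_0$ are $O_P(e_n)$. The rest of the first column is conditionally Gaussian, and w.h.p. its norm is $O(\sqrt h)$. Bernstein's inequality on a $1/4$-net of the sphere shows that w.h.p. the remaining block is within $O(\sqrt h+h\log n)$ of $\mathbb E_n(y^2-1)\,I$. Therefore $\|W\|\lesssim\bar r$ w.h.p.

**Step 5: condition (R2).** For a set $I$ of $k$ rows,
$$\mathbb P(\|X_I\|>\sqrt k+\sqrt d+t)\le e^{-t^2/2}.$$
Take $t^2=4k\log(en/k)+2d$ and sum over all $I$ and $k$. W.h.p., $\|X_I\|^2\lesssim d+k\log(en/k)$ for every $I$.

For a unit vector $v$ and $k\ge d$, the $k$-th largest entry of $|Xv|$ is therefore $O(\sqrt{\log(en/k)})$. Let $I$ index the $d$ largest entries. Then $\|1_{I^c}Xv\|_8\lesssim1$ and $\|1_IXv\|_2^2\lesssim h\log n$.

W.h.p. $\|y\|_8\lesssim1$ and $\|y\|_\infty^2\lesssim\log n$. Apply the preceding bounds to $\hat\Sigma^{-1/2}v$ and use Hölder's inequality. Since $h\lesssim r^2$ and $h\log^2n\lesssim r$, this proves (R2). ∎

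## C Proofs for Results of the Long-Run Analysis

### C.1 Proof for Initialization

For bounded $(\theta,\nu)$ and unit $v$, consider $G(y\langle x,\theta\rangle)$ and $G(y\langle x,\theta\rangle)\,y\langle x,v\rangle$. These variables have bounded subexponential norms. Their true means are $O(1)$-Lipschitz in $(\theta,\nu,v)$, and by (R1) so are their empirical means, w.h.p.

A net of fixed mesh has $e^{O(d)}$ points, and $d=o(n)$. Bernstein's inequality therefore gives uniform convergence of the empirical means to the true means. Replacing $y$ with $\varepsilon$ changes the true means by $O(\eta)$. Hence, for each fixed $k$, the pair $(|\vartheta^k|,\beta^k)$ converges in probability to the $k$-th population iterate of Fact 2.1.

Choose $b_0>0$ with $2b_0<\bar\beta<1-2b_0$. Suppose that $\beta\in[b_0,1-b_0]$ and $|\xi|\le1$. The right side of Lemma A.3 is then $O(r^3+r|\xi|+|\xi|^2)$. So there is $\xi_0>0$ such that, for $|\xi|\le\xi_0$ and small $r$,
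$$|\xi^+|\le(1-b_0^2/2)|\xi|+Cr^3,\qquad|\beta^+-\beta|\le|\xi|+Cr^3 .$$
Let $t_1=\lceil4b_0^{-2}\log(1/h)\rceil$, and fix a large $k$. Since $\Theta(\beta^k)=O(r)$, Fact 2.1 makes $|\xi^k|$ and $|\beta^k-\bar\beta|$ as small as desired, w.h.p. Induction over $k\le t\le t_1$ gives
$$|\xi^t|\le(1-b_0^2/2)^{t-k}|\xi^k|+C'r^3,\qquad|\beta^t-\beta^k|\le2b_0^{-2}|\xi^k|+C'r^3t_1 .$$
These bounds preserve the hypotheses of the induction, because $r^3t_1\to0$.

At time $t_1$ the geometric term is $O(h^2)=o(r^3)$. Also $\tau a\omega^2\ge b_0r^3$. Thus the iterate lies in $\mathcal T_K$ for a constant $K$ independent of $k$, which we may enlarge as Proposition 4.3 requires. Letting $k\to\infty$ after $n\to\infty$ shows that $\beta^{t_1}\to\bar\beta$ in probability. ∎

### C.2 Proof for the Likelihood Barrier

Put $\alpha=|\vartheta|$ and $k(u)=\beta u+u^2/2-\log(\cosh u+\beta\sinh u)$. Then $k(0)=k'(0)=0$, $\ k''=G^2$, and
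$$\ell=\beta\langle m,\vartheta\rangle+\tfrac12\vartheta^\top W\vartheta-\mathbb E_nk(u).$$
Let $I$ be the exceptional set for $\vartheta$. By (R1) and (R2), $\|1_{I^c}u\|_2^2\ge(1-Cr)\alpha^2$ and $\|1_{I^c}u\|_4\lesssim\alpha$.

**Upper bounds.** By the Paley–Zygmund inequality, a constant fraction of the indices satisfy $|u_i|\ge\alpha/2$. We claim that $k(\pm\alpha/2)\gtrsim\alpha^2(\beta^2+\alpha^2)$. To see this, consider $v\in[0,\alpha/4]$.

- If $|\nu|\ge\alpha/2$, then $|\nu\pm v|\ge|\nu|/2$ on the whole interval.
- If $|\nu|<\alpha/2$, then $|\beta|\le\alpha$, and for either sign $|\nu\pm v|\ge\alpha/16$ on at least half of the interval.

Since $\tanh^2t\gtrsim\min\{t^2,1\}$, in both cases $k''(\pm v)\gtrsim\beta^2+\alpha^2$ on at least half of the interval. Integrating twice proves the claim.

The function $k$ is nonnegative and increases away from zero. Therefore
$$0\le\ell\le|\beta|\alpha r+Cr\alpha^2-c(\beta^2\alpha^2+\alpha^4).$$
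This gives $\alpha^2\lesssim r$ and $|\beta|\alpha\lesssim r$.

**Lower bound.** From $G(v)^2\ge\beta^2-2|\beta||v|$ we get $k(u)\ge\beta^2u^2/2-|\beta||u|^3/3$. Use this on $I^c$, and use $k\ge0$ on $I$. Then
$$\ell\le|\beta|\alpha(r+C\alpha^2)-\tfrac12(1-Cr)\beta^2\alpha^2+Cr\alpha^2\le\frac{(r+C\alpha^2)^2}{2(1-Cr)}+Cr\alpha^2 .$$
For small $r$, the assumption $\ell\ge(\frac12+c_1)r^2$ thus forces $\alpha^2\gtrsim r$. Together with $|\beta|\alpha\lesssim r$, this gives $|\beta|\lesssim\sqrt r$. ∎

### C.3 Proof for Theorem 5.1 and Proposition 6.2(a)

Theorem 5.1 is the case $\lambda=\lambda'=0$, where $-f(\bar s)=2-\bar\beta^{-2}$. For any finite $\lambda,\lambda'$, Proposition 4.4 gives, after rescaling $\Gamma_n$ by $1+o(1)$,
$$\begin{aligned}A+2Bs&=\tfrac12(1+\lambda)h^2\big[f(s)+\sqrt6\,\Gamma_n/\kappa_n+o_P(1)(1+s)\big],\\ B&=\tfrac14(1+\lambda)(1-3\lambda)h^2+o_P(h^2).\end{aligned} \tag{10}$$
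Now let $\lambda<1/3$. W.h.p. $r\asymp\sqrt h$ and $B\asymp r^4$, with $B>0$.

Put $D=A+2B\bar s$. Since $T_n=h^{-2}\min\{1,\kappa_n\}$, the variable $T_nD$ converges in law. Its limit is almost surely nonzero, and it is negative with probability $\Phi(-\kappa f(\bar s)/\sqrt6)$. In particular, $B=O_P(|D|)$ and $r^5=o_P(|D|)$.

Write $S_t$ for the value of $S$ at iteration $t$. By Fact 5.2, $S_{t_1}=\bar s+o_P(1)$. Proposition 4.3 applies from time $t_1$ for as long as $\omega\le\omega_0$.

**Plateau.** While $S\le\bar s+1$, every increment in (3) is $O_P(1/T_n)$, uniformly in $t$. Hence $S_t=\bar s+o_P(1)$ uniformly for $t_1\le t\le t_n$. The claim follows from (2) and $\theta_{\rm LS}=\hat\Sigma^{-1/2}m$.

**Pruning.** Suppose that $D<0$. For all $S\le S_{t_1}$, the bracket in (3) is at most $D+o_P(|D|)$, which w.h.p. is at most $D/2$. By induction, $0<S_{t+1}\le(1-2|D|)S_t$ for every $t\ge t_1$. Thus $\tau\to0$, and (2) gives $\vartheta^t\to m$.

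**Escape from the plateau.** Suppose that $D>0$. For $S\ge S_{t_1}$,
$$r^3\omega^2\lesssim r^5+r^4\omega\,(S-S_{t_1}).$$
Choose a sufficiently small constant $\omega_1\le\omega_0/2$. W.h.p., whenever $S\ge S_{t_1}$ and $\omega\le\omega_1$, the bracket in (3) lies between $\frac12$ and $\frac32$ times $A+2BS$.

So $S_t$ increases until $\omega$ first exceeds $\omega_1$. Let $t_2$ be the preceding time. By (2), $\omega\in[\omega_1/2,\omega_1]$ at time $t_2$.

To compute $t_2$, let $j(s)=[4s(1+s)^2(A+2Bs)]^{-1}$. During one step, $s$ changes by a relative amount $O(r)$. The same is true of $A+2Bs$, because $BS(1+S)^2\lesssim r$. Consequently, $\int_{S_t}^{S_{t+1}}j$ lies in $[1/3,2]$ for $t_1\le t\le t_2$. It equals $1+o_P(1)$ while $S_t\le M$, for any fixed $M$.

Moreover, $\int_M^\infty j\le1/(M^2D)$ for $M\ge\bar s$, while $\int_{\bar s}^\infty j\gtrsim1/(D+B)$. Letting $M\to\infty$ and using $t_1=o(T_n)$ gives
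$$t_2=(1+o_P(1))\int_{\bar s}^\infty j(s)\,ds .$$
This is of order $T_n$ in probability.

**Permanence and the MLE.** Consider any point of the tube with $\omega\in[\omega_1/2,\omega_1]$, for either sign of $D$. There $s=(1+o(1))\omega/r$. Hence
$$|A|s=O_P\big((h^2+hn^{-1/2})/\sqrt h\big)=o_P(r^2),\qquad Bs^2\gtrsim r^2\omega^2,$$
where the first estimate uses $d\to\infty$. If $\omega_1$ is small enough, (4) gives $\ell\ge(\frac12+c_1)r^2$ w.h.p., for a constant $c_1>0$.

When $D>0$, every iterate after $t_2$ has at least this likelihood. Every MLE has at least this likelihood for either sign of $D$, because $(\Theta(\beta),\beta)$ with $\beta^2=r/\omega_1$ is such a point of the tube.

Both the iterates and the MLEs have the form $\mathbb E_n[zG]$ with $|G|\le1$; for an MLE this is the equation $\nabla_\vartheta\ell=0$. Their norms are thus at most $\|I+W\|^{1/2}\le2$. Proposition 5.3 now gives (5). ∎

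## D Proofs for Results of the Minimax Analysis

### D.1 Proof for Proposition 6.2(b)

By (10), w.h.p. $B<0$ and $|B|\asymp h^2$. Put $M=\bar s+1+|A/B|$. Then $M=O_P(1+1/\kappa_n)$, and
$$rM=O_P(\sqrt h+d^{-1/2})=o_P(1).$$
For $S\in[M,2M]$, the bracket in (3) is at most $-|B|S+O(r^5S^2)$, which w.h.p. is negative. By (2), $S$ cannot jump over this interval. So $S_t\le2M$ for all $t\ge t_1$.

It follows that $|\theta^t|^2\lesssim r^2M=O_P(h+n^{-1/2})$ for all $t\ge t_1$. Since $\eta\lesssim\sqrt h$, the claim follows. ∎

### D.2 Proof for the Lower Bound

First take $\beta^*=1$. The sphere of radius $c\sqrt h$ contains $e^{c'd}$ points whose pairwise distances in $\operatorname{dist}$ are at least $c\sqrt h/2$, where $c'$ is absolute. The Kullback–Leibler divergences between the corresponding sample laws are at most $2c^2d$. For small $c$, Fano's inequality gives the lower bound of order $\sqrt h$.

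Next compare $(\theta/b,\,b)$ with $(\theta,\,1)$. Given $x$, the residual $y-\langle x,\theta\rangle$ is $V+\varepsilon$ under the first law and $\varepsilon$ under the second. Here $V=(\zeta/b-1)\langle x,\theta\rangle$ is centered, and $|V|\le2|\langle x,\theta\rangle|/b$.

Let $V'$ be a conditionally independent copy of $V$. By Hoeffding's lemma, the conditional divergence is at most
$$\log(1+\chi^2)=\log\mathbb E[e^{VV'}\mid x]\le8\langle x,\theta\rangle^4/b^4,$$
where $\chi^2$ denotes the chi-square divergence. For $|\theta|=cbn^{-1/4}$, the divergence between the sample laws is therefore at most $24c^4$. Both points lie in $\Omega_n(b)$, at distance $c(1-b)n^{-1/4}$. Le Cam's two-point inequality gives the lower bound of order $n^{-1/4}$. ∎

### D.3 Proof for Early Stopping

Condition (1) holds along every sequence in $\Omega_n(b)$, with constants depending only on $b$. The earlier probability estimates are therefore uniform over the class.

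Write $\rho=\rho_n$, $\ s^*=(\beta^*)^{-2}-1$ and $M=\bar s+b^{-2}+3$. Note that $q'=qs^*$, that $h$ and $n^{-1/2}$ are at most $\rho^2$, and that $\bar r^2\lesssim\rho$. By Proposition 4.4, with probability at least $1-\delta_0/2$, the bracket in (3) equals
$$-\tfrac32q^2(S-s^*)+E,\qquad|E|\le C_1\bar r^2\rho(\rho+\bar r), \tag{11}$$
whenever $S\le M$. Let $L\ge1$ be a large constant, fixed in the second case below. For every fixed $c>0$ we have $t_1\le t_{\rm stop}/2$ eventually.

**Case $q\le L\rho^2$.** While $S\le M$, each step changes $S$ by at most $C_L\rho^4$. Choose $c=1/(2C_L)$. Then $S_t\le\bar s+2$ for $t_1\le t\le t_{\rm stop}$. Both $|\theta^{t_{\rm stop}}|$ and $|\theta^*|$ are therefore $O(\rho)$.

**Case $q>L\rho^2$.** Now $|E|\le q^2\Delta_0$, where $\Delta_0=C_2\rho/\sqrt q$ and $C_2$ does not depend on $L$. Choose $L$ so that $\Delta_0\le1/2$, and let $\Delta_t=|S_t-s^*|$.

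If $\Delta_t\ge\Delta_0$, then (11) points toward $s^*$ and has magnitude between $q^2\Delta_t/2$ and $5q^2\Delta_t/2$. The step does not overshoot, because $q\to0$. If $\Delta_t<\Delta_0$, the step is $O(q^2\Delta_0)$. Hence $S_t\le M$ for all $t\ge t_1$, and once $\Delta_t$ falls below $\Delta_0$ it never exceeds $2\Delta_0$.

Before that time we have $S_t\gtrsim\Delta_t$. This is immediate if $S_t>s^*$. If $S_t<s^*$, then $S_t$ has been increasing from $S_{t_1}\ge\bar s/2$, while $\Delta_t\le M$.

Thus $\Delta_{t+1}\le\Delta_t-c_2q^2\Delta_t^2$ during this stage, which gives $1/\Delta_{t+1}\ge1/\Delta_t+c_2q^2$. We telescope, as in the variable separation argument of Luo and Hashemi (2026a). For every $t\ge t_{\rm stop}$,
$$\Delta_t\le\max\Big\{2\Delta_0,\ \frac2{c_2q^2t_{\rm stop}}\Big\}\lesssim\frac\rho{\sqrt q}.$$
By (2), $\theta^t=\sqrt{1+S_t}\,\theta_{\rm LS}+O(r^2)$. Also
$$\theta_{\rm LS}-\beta^*\theta^*=\hat\Sigma^{-1}\mathbb E_n\big[x(y-\beta^*\langle x,\theta^*\rangle)\big]=O_P(\sqrt h),$$
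because the summands are centered with second moment $O(d)$. Since $\beta^*\sqrt{1+s^*}=1$, with probability at least $1-\delta_0$,
$$\sup_{t\ge t_{\rm stop}}|\theta^t-\theta^*|\lesssim\sqrt h+r^2+\sqrt q\sup_{t\ge t_{\rm stop}}\Delta_t\lesssim\rho. \tag{12}$$
This proves the early stopping statement. ∎

### D.4 Proof for Maximum Likelihood and Unstopped EM

The statement about the MLE follows from Theorem 5.1, since $h^{1/4}/\rho_n\asymp\min\{d,n/d\}^{1/4}$.

**Sufficiency.** Assume the three conditions, so that $\kappa=\infty$ and $\rho_n^2\asymp h$. It suffices to treat sequences in $\Omega_n(b)$ along which $q/h\to\lambda\in[0,\infty]$ and $s^*\to s^*_\infty$. The condition on $b$ gives $s^*_\infty<2$.

For $\lambda=\infty$, apply (12). For $1/3<\lambda<\infty$, apply Proposition 6.2(b).

For $\lambda\le1/3$, we have $\lambda'=\lambda s^*_\infty$ and $(1+3\lambda)/(1+\lambda)\le3/2$. The condition on $\bar\beta$ lets us choose $s'\in(\bar s,1)$. For every $s\le s'$,
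$$f(s)\le(1-3\lambda)s'+3\lambda\cdot\frac{s^*_\infty}2-1\le\max\{s',s^*_\infty/2\}-1<0 .$$
By (10), w.h.p. the bracket in (3) is at most $-ch^2$ on $(0,s']$. Hence $S_t\to0$ and $\theta^t\to\theta_{\rm LS}$. The error of this limit is $O_P(\sqrt h)$, since $\eta\lesssim\sqrt h$.

**Necessity.** Pass to a subsequence with $\kappa_n\to\kappa$.

- If $d=O(\sqrt n)$, take $\theta^*=0$. By Theorem 5.1, the overfitting probability is bounded away from zero.
- If $\bar\beta<1/\sqrt2$, take $\theta^*=0$. The limiting overfitting probability is at least $1/2$.
- If $b<1/\sqrt3$, take $\beta^*=b$ and $q=\lambda h$. Then $s^*>2$, and $f(\bar s)\to s^*/2-1>0$ as $\lambda\uparrow1/3$. Fix $\lambda<1/3$ with $f(\bar s)>0$. By Proposition 6.2(a), the limiting overfitting probability is at least $1/2$.

In each case $\eta=o(h^{1/4})$, so (5) gives the stated lower bound on the loss. ∎

## E Proof for the Extension to 2GMM

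Let $z_i$ be the observations and $\vartheta=\theta$. The EM update and the likelihood then have exactly the form given in Section 2.2. So Propositions 4.3 and 5.3 apply to any regular sample.

Here $r^2=(1+o_P(1))h$. Condition (R1) is the usual Wishart bound. Condition (R2) follows from Step 5 of Appendix B.3 with $y\equiv1$.

The sample mean is independent of the centered data. Condition on $m$ and put $e=m/r$. We may write
$$\langle z_i,e\rangle=r+\gamma_i-\mathbb E_n\gamma,$$
with $\gamma$ standard Gaussian. The coordinates of the $z_i$ orthogonal to $e$ form an independent Gaussian sample with its mean removed. Consequently,
$$m^\top Wm=r^4+r^2\sqrt{2/n}\,\Gamma_n,\qquad\Gamma_n\Rightarrow\mathcal N(0,1),$$
$$|Wm|^2=(1+o_P(1))h^2,\qquad\mu_3=(3+o_P(1))h^2,\qquad\mu_4=(3+o_P(1))h^2 .$$
The same representation gives the two norm bounds in (R3). For the third bound, the component of $\mathbb E_n[z\langle z,m\rangle^2]$ along $e$ is $\mu_3/r$. Its orthogonal component is conditionally Gaussian, with norm $O(r^2\sqrt h)$ w.h.p.

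It follows that $B=(\frac14+o_P(1))h^2$ and, after rescaling $\Gamma_n$ by $1+o_P(1)$,
$$A+2Bs=\tfrac12h^2\big[s+\sqrt2\,\Gamma_n/\kappa_n+o_P(1)(1+s)\big].$$
Since $\theta^0=0$, we have $|\xi^0|=O(r)$, so the induction in Appendix C.1 can start at $k=0$. Appendix C.3 then applies with the last display in place of (10), and $\mathbb P(A+2B\bar s<0)\to\Phi(-\kappa\bar s/\sqrt2)$. ∎
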